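# THE CRITICAL ULTRAMETRIC ENSEMBLE OF COMPLEX HERMITIAN MATRICES: EXACT FORM FACTOR AND INFORMATION DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex Hermitian ultrametric ensemble at its Anderson transition, with Gaussian diagonal disorder of any positive strength. At every energy of positive density, the limiting spectral form factor is given by the fixed point of an explicit integral recursion in two real variables. The number variance is asymptotically $L$ times a log-periodic function with values in $(0,1)$. At sufficiently weak or strong coupling this function is not constant, so the level compressibility does not exist. At every coupling its logarithmic mean $\bar\chi$ determines the information dimension, defined through the energy-averaged mean entropy of the eigenvectors: $D_1=1-\bar\chi$. This corrects and proves the Bogomolny–Giraud conjecture for this ensemble.

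## 1. INTRODUCTION

At an Anderson transition the energy levels are expected to obey statistics of a third kind. They repel at short distances, yet the variance of the number of levels in $L$ mean spacings grows like $\chi L$, with a compressibility $0<\chi<1$ [2, 3]. A matrix model for such a transition is obtained by repeating on every scale the construction of Rosenzweig and Porter [4]:

$$H_n=H_{n-1}\oplus H'_{n-1}+\frac{\lambda}{N^\alpha}V,\qquad N=2^nN_0. \tag{1.1}$$

Here $\lambda>0$, $H'_{n-1}$ is an independent copy of $H_{n-1}$, and $V$ is an independent GUE matrix with $\mathbb E|V_{ij}|^2=1$. We assume throughout that the $N_0\times N_0$ seed $H_0$ is the sum of two independent matrices. One is Hermitian with finite moments of all orders. The other is $\operatorname{diag}(a_i)$, with independent centred Gaussians $a_i$ of variance $\sigma^2>0$.

One expects localised states for $\alpha>1$ and extended states for $\alpha<1$. We take the critical value $\alpha=1$. For $\theta\ge-1$, let $H_n(\theta)$ be the matrix (1.1) with $V$ replaced by a Hermitian Brownian motion at time $1+\theta$, so that $H_n(0)=H_n$.

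This family contains the critical ultrametric ensemble of Fyodorov, Ossipov and Rodriguez [5]. That ensemble has independent Gaussian entries, of variance $W^2>0$ on the diagonal and $J^24^{-l}$ between the two halves of a dyadic block of size $2^{l+1}$. It is $H_n(1/3)$ with $\lambda^2=3J^2$. Indeed, one takes for $N_0$ a power of two exceeding $J/W$, and for the seed the same ensemble with all variances reduced by $J^2/N_0^2$.

A single Rosenzweig–Porter step from independent levels was solved by Pandey [6], Guhr [7], and Kunz and Shapiro [1]. The last authors expressed the form factor through Bessel functions, and their sum rule shows that one step leaves $\chi=1$. For the real symmetric hierarchical model, von Soosten and Warzel [8] proved Poisson statistics on the localised side and Wigner–Dyson statistics in part of the extended side. Intermediate statistics have been computed exactly in ensembles with a free-fermion or Lax structure [9, 10], whereas the results of [5, 11] on (1.1) at $\alpha=1$ are perturbative or numerical.

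Bogomolny and Giraud [11] conjectured that $\chi+D_1=1$, where the mean entropy of an eigenvector grows like $D_1\log N$. The ensemble of [5] is one of their three test cases. They checked it numerically and to first order in $J/W$. Further numerical evidence for the relation is given in [12].

Here we determine the two-point function and $D_1$ at all couplings. The starting point is that the Bessel series of [1] describes a positive random variable, a time delay, which can be defined for other stationary spectra. Direct sums add independent time delays, and a GUE perturbation acts on a transform of their law by a shear. The renormalisation of the form factor therefore closes exactly. Let $\rho$ be the limiting density of states, suppose that $\rho(E)>0$, and put

$$t=(2\pi\lambda\rho(E))^2. \tag{1.2}$$

The form factor is then read off from the fixed point of the map (3.11), which depends only on $t$ (Theorem 1). The number variance is linear up to a log-periodic factor. For small and for large $t$ this factor oscillates, so $\chi$ does not exist (Theorem 2). The conjectured relation, averaged over energy, holds at all couplings once $\chi$ is replaced by its logarithmic mean (Theorem 3). We do not treat higher correlation functions or real symmetric matrices.

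## 2. DENSITY OF STATES AND RATIOS OF DETERMINANTS

Let $E_j$ be the eigenvalues of $H=H_n(\theta)$, and let $m(z)=N^{-1}\operatorname{tr}(H-z)^{-1}$. In all estimates $\theta$ stays bounded. If $\mathcal L$ is half the Laplacian on Hermitian matrices, then

$$\partial_\theta\mathbb EF(H)=\frac{\lambda^2}{N^2}\mathbb E\,\mathcal LF(H),\qquad \mathcal L(H-z)^{-1}=Nm(z)(H-z)^{-2}. \tag{2.1}$$

The variables $a_i$ provide two estimates. The first is the generalised Minami inequality [13, Theorem 2.3]. If independent variables with densities at most $c_\sigma$ are added to the diagonal of any Hermitian $N\times N$ matrix, the number $\mathcal N$ of eigenvalues in an interval $I$ satisfies

$$\mathbb E[\mathcal N(\mathcal N-1)\cdots(\mathcal N-k+1)]\le(c_\sigma N|I|)^k. \tag{2.2}$$

Counts in intervals of length $1/N$ thus have bounded moments. We bound moments of sums over levels by combining this with Minkowski's inequality. The second estimate follows by shifting all the $a_i$ together and differentiating their density:

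$$\Big|\frac{d}{dE}\mathbb EF(H-E)\Big|\le\frac{\sqrt N}{\sigma}\big(\mathbb E|F(H-E)|^2\big)^{1/2}. \tag{2.3}$$

Split each $a_i$ into two independent halves. This exhibits the mean density $\rho_{n,\theta}$ as the convolution of a bounded function with a Gaussian of variance $\sigma^2/2N$. Its Lipschitz constant is therefore $O(\sqrt N)$. At $z=E+i/N$ we obtain

$$\operatorname{Im}\mathbb Em(z)=\pi\rho_{n,\theta}(E)+O(N^{-1/2}\log N).$$

Moreover $\mathbb E|m(z)|^4\le C\log^4N$, and (2.1) gives $\partial_\theta\mathbb Em=(\lambda^2/2N)\,\partial_z\mathbb Em^2$. Using (2.3) and $\rho_{n,-1}=\rho_{n-1,0}$, we find

$$\sup_E|\rho_{n,\theta}-\rho_{n-1,0}|\le CN^{-1/2}\log^2N. \tag{2.4}$$

Hence **$\rho_{n,\theta}$ converges uniformly to a bounded continuous function $\rho$, independent of $\theta$.**

Fix $E$ with $\rho(E)>0$, and let $x_j$ be the eigenvalues of $X=2\pi\rho(E)N(H-E)$. This matrix evolves with generator $t\mathcal L$. By (2.2) the point processes $\{x_j\}$ are tight, and their moments converge along convergent subsequences. Every limit has intensity $1/2\pi$, and is stationary by (2.3).

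For $g,s>0$ define

$$Z_n(\theta;g,s)=\mathbb E\prod_j\frac{x_j^2+(s-g)^2/4}{x_j^2+(s+g)^2/4}. \tag{2.5}$$

Each factor lies in $[0,1]$. Its difference from 1 and its derivatives in $g,s$ are $O((1+x_j^2)^{-1})$, locally uniformly in $g,s$. Thus distant levels contribute uniformly little, and all derivatives of $Z_n$ in $g,s$ are locally bounded.

We use a form of Guhr's diffusion equation [7], proved in the appendix. With a star denoting complex conjugation, the function

$$P=\Big(\frac1{|z-w|^2}-\frac1{|z-w^*|^2}\Big)\Big|\frac{\det(z-X)}{\det(w-X)}\Big|^2$$

satisfies

$$\mathcal LP=\tfrac12\big(\partial_w^2+\partial_{w^*}^2-\partial_z^2-\partial_{z^*}^2\big)P. \tag{2.6}$$

Put $z=u+i(s-g)/2$ and $w=v+i(s+g)/2$. The operator on the right becomes

$$-\partial_s\partial_g+\tfrac14(\partial_v+\partial_u)(\partial_v-\partial_u).$$

At $u=v=0$ we have $|(\partial_v-\partial_u)P|\le C\sum_j(1+|x_j|)^{-1}$, which has $L^2$ norm $O(\log N)$. The derivative $\partial_v+\partial_u$ shifts the energy on the scale $1/N$. By (2.3), the second term therefore has expectation $O(N^{-1/2}\log N)$, and

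$$(\partial_\theta+t\,\partial_s\partial_g)\big[(g^{-2}-s^{-2})Z_n\big]\to0$$

locally uniformly. Together with the bounds on the derivatives in $g,s$, this shows that the $Z_n$ are equicontinuous.

From any sequence $n\to\infty$ we can thus extract a subsequence along which $Z_{n-k}(\theta;\cdot)\to Z^{(k)}_\theta$ for every $k\ge0$, locally uniformly in all variables. Each $Z^{(k)}_\theta$ is the function (2.5) of a stationary limit process, and

$$\partial_\theta U=-t\,\partial_s\partial_gU,\qquad U=\frac{Z}{g^2}+\frac{1-Z}{s^2}, \tag{2.7}$$

$$Z^{(k)}_{-1}(2g,2s)=Z^{(k+1)}_0(g,s)^2. \tag{2.8}$$

The last identity expresses the independence of the two blocks in (1.1).

## 3. THE FORM FACTOR AND ITS RENORMALISATION

Consider one of the limit processes. Let $b(y)=(y-ig/2)/(y+ig/2)$ and

$$B(y)=\prod_j\frac{b(y-x_j)}{b(-x_j)}.$$

The product converges absolutely. It has modulus one on the real axis, and is analytic and bounded by one above it. By stationarity, $\mathbb E[B(y)B(y')^*]$ is a positive definite function of the real variable $y-y'$. It is therefore the Fourier transform of a probability measure $\mu_g$. Since $\mathbb EB$ is bounded and analytic in the upper half-plane, $\mu_g$ is carried by $[0,\infty)$. Applying Poisson's formula in each variable, at $y=y'=is/2$, gives

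$$Z(g,s)=\mathbb Ee^{-sT_g},\qquad T_g\sim\mu_g. \tag{3.1}$$

One may regard $B$ as a scattering amplitude with resonances of width $g$, and $T_g$ as its time delay. We have $\mathbb ET_g=-i\,\mathbb EB'(0)$ and $\mathbb ET_g^{2l}=\mathbb E|B^{(l)}(0)|^2$. Consequently

$$\mathbb ET_g=1,\qquad \mathbb ET_g^2=\mathbb E\Big(\sum_j\frac g{x_j^2+g^2/4}\Big)^2,\qquad \sup_{g\ge1}\mathbb ET_g^l\le C_l, \tag{3.2}$$

with constants independent of $k$. Since (2.5) is symmetric in $g$ and $s$,

$$Z(g,s)=\mathbb Ee^{-gT_s}=1-g+O(g^2),\qquad\text{uniformly in }s\ge1. \tag{3.3}$$

Put $p(g)=\mu_g(\{0\})$ and $f(g,\tau)=\mathbb E\min(T_g,\tau)$. On $\tau>0$ define

$$K(g,\tau)\,d\tau=f(g,\tau)\,d\tau+g^{-2}\mu_g(d\tau). \tag{3.4}$$

Until $K$ is shown to be a function, formulas involving it refer to the measure $K\,dg\,d\tau$ on the open quadrant $Q$. Its Laplace transform in $\tau$ is

$$\hat K(g,s)=\frac{Z-p}{g^2}+\frac{1-Z}{s^2}=U-\frac p{g^2}. \tag{3.5}$$

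**The two rules.** Integrate (2.7) in $\theta$ and against a test function of $g$, and invert the Laplace transform. The atom at $\tau=0$ shows that $p(g)$ is the same at any two values of $\theta$, for almost every $g$. On $Q$ we get the weak form of $\partial_\theta K=t\tau\,\partial_gK$. Its solution is

$$K_{\theta'}(g,\tau)=K_\theta\big(g+(\theta'-\theta)t\tau,\ \tau\big),\qquad\theta'\ge\theta. \tag{3.6}$$

By (2.8), $p^{(k)}(g)=p^{(k+j)}(2^{-j}g)^{2^j}$ almost everywhere. Letting $j\to\infty$ and using (3.3) gives $p(g)=e^{-g}$. This holds for every $g$, because $p(g)=\lim_{s\to\infty}\mathbb Ee^{-gT_s}$ is monotone.

Next, (2.8) and (3.5) give

$$4\hat K^{(k)}_{-1}(2g,2s)=(Z+p)\hat K+(1-p)\frac{1-Z}{s^2},$$

where the right side refers to $Z_0^{(k+1)}$. With $*$ denoting convolution in $\tau$, this reads

$$K^{(k)}_{-1}(2g,\tau/2)=\tfrac12\big[\mu_g*K+e^{-g}K+(1-e^{-g})f\big](g,\tau). \tag{3.7}$$

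The form factor is the even measure $\mathcal K$ defined by $\operatorname{Var}\sum_j\psi(x_j)=(2\pi)^{-2}\int|\hat\psi|^2d\mathcal K$, where $\hat\psi$ is the Fourier transform. For independent levels it is Lebesgue measure. Expanding (3.3) to second order in $g$, and using (3.2), we obtain

$$\int e^{-s|\tau|}\,\mathcal K(d\tau)=\mathbb ET_s^2-1=2\lim_{g\to0}\hat K(g,s). \tag{3.8}$$

Thus **the form factor is the boundary value of $K$ at $g=0$.**

**The bound $K\le1$.** Let $e_k$ be the positive part of $(K_0^{(k)}-1)\,dg\,d\tau$, and let $\Omega=\{0<\tau<4g/t\}$. The changes of variables in (3.7) and (3.6) preserve area, and together they carry only points of $\Omega$ into $Q$. The convolution moves mass towards larger $\tau$, and $f\le1$. Hence

$$e_k(Q)\le\int_\Omega\tfrac12(1+e^{-g})\,de_{k+1}.$$

By (3.4), $e_k\le g^{-2}\mu_g(d\tau)\,dg$. For $g\le1$, (3.3) gives

$$\mu_g\big((0,4/t]\big)\le e^{4/t}\big(Z(g,1)-e^{-g}\big)\le Cg^2.$$

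Therefore $e_k(\Omega)\le C$ and $e_k(\Omega\cap\{g\le\epsilon\})\le C\epsilon$, uniformly in $k$.

The sequence $e_k(Q)$ is thus bounded and nondecreasing. Its increments dominate $\frac12\int_\Omega(1-e^{-g})\,de_{k+1}$, so these integrals tend to zero. It follows that $e_k(\Omega)\to0$, and then that $e_k(Q)\to0$. By monotonicity all the $e_k$ vanish.

So $K$ is a function with values in $[0,1]$. This holds for every $\theta$ by the two rules, and for every $g$ by weak continuity. Equation (3.8) now gives $\mathbb ET_g^2\le1+2/g$.

**The closed recursion.** By (3.4), $f$ is the bounded solution of $f-g^{-2}\partial_\tau^2f=K$ with $f(g,0)=0$:

$$f(g,\tau)=\frac g2\int_0^\infty\big(e^{-g|\tau-v|}-e^{-g(\tau+v)}\big)K(g,v)\,dv. \tag{3.9}$$

Define

$$q(g,\tau)=\frac{g^2}2\int_0^\tau(K-f)(g,v)\,K(g,\tau-v)\,dv+\frac{1-e^{-g}}2f(g,\tau), \tag{3.10}$$

$$\boxed{\ (\mathcal RK)(g,\tau)=e^{-g'}K(g',2\tau)+q(g',2\tau),\qquad g'=\frac{g+t\tau}2.\ } \tag{3.11}$$

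The two rules say that $K_0^{(k)}=\mathcal RK_0^{(k+1)}$ almost everywhere.

Call a measurable $K:Q\to[0,1]$ *admissible* if, for every $g$,

$$\mu_g=e^{-g}\delta_0+g^2(K-f)\,d\tau$$

is a probability measure with mean 1 and second moment at most $1+2/g$. Here $f$ is defined by (3.9), and it then equals $\mathbb E\min(T_g,\tau)$. All our limits are admissible.

**Loss of memory.** Let $K,K^\circ$ be admissible. By (3.5), $\hat K-\hat K^\circ=(g^{-2}-s^{-2})(Z-Z^\circ)$. Factoring $Z^2-(Z^\circ)^2$ gives

$$(\mathcal RK-\mathcal RK^\circ)(g,\tau)=\Big[\tfrac12(\mu_{g'}+\mu^\circ_{g'})*(K-K^\circ)\Big](g',2\tau). \tag{3.12}$$

Consider two orbits of $\mathcal R$ of length $k$, both consisting of admissible functions. By (3.12), their final difference is almost everywhere the expectation of their initial difference after $k$ steps of the chain

$$g_{i+1}=\tfrac12(g_i+t\tau_i),\qquad\tau_{i+1}=2\tau_i-T_{i+1},$$

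killed when $\tau_i\le0$. Given the past, $T_i$ has mean 1, an atom $e^{-g_i}$ at zero, and elsewhere a density at most $g_i^2$. We show that the expectation tends to zero, uniformly over the orbits and over starting points with $0\le g_0\le G_0$ and $\tau_0\ge\delta>0$.

Any admissible function satisfies

$$0\le1-K\le\mathbb E(T_g-\tau)_+\le\frac{1+2/g}{4\tau}. \tag{3.13}$$

After the first step $g_i\ge t\tau_i/4$. The difference at the end of the chain is therefore at most $1/\tau_k$ whenever $\tau_k\ge4/t$.

Fix $M\ge8/t$ and suppose that $\tau_i\ge M$. In

$$\tau_{i+j}=2^j\Big(\tau_i-\sum_{l=1}^j2^{-l}T_{i+l}\Big)$$

the sum has mean at most 1. With probability at least $1-2/M$, the chain then stays above $M/2$. Paths that reach $M$ thus contribute at most $4/M$.

Before $M$ is reached we have $g_i\le G_1=\max(G_0,tM)$. Take $k^{-2}\le\delta$. The probability of entering $(0,k^{-2})$ during this period is at most $G_1^2/k$, since it requires a nonzero $T_i$. From any $\tau\in[k^{-2},M)$, a run of at most $l_k=\lceil\log_2(Mk^2)\rceil$ zeros leads to $M$. Summing $2g_{i+1}=g_i+t\tau_i$ along the run shows that its probability is at least $e^{-G_1-2tM}$. The total difference is therefore at most

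$$\frac4M+\frac{G_1^2}k+\big(1-e^{-G_1-2tM}\big)^{\lfloor k/l_k\rfloor}.$$

Letting $k\to\infty$ and then $M\to\infty$ proves the claim.

**The fixed point.** For Poisson levels, $Z=\exp[-sg/(s+g)]$. Thus $T_g$ is a sum of a Poisson($g$) number of exponential variables of rate $g$. Let $n_1,n_2$ be independent Poisson variables of means $g$ and $g\tau$. Then $\mathbb E(T_g-\tau)_+=g^{-1}\mathbb E(n_1-n_2)_+$, and the density of $T_g$ at $\tau$ is $g\,\mathbb P(n_1-n_2=1)$. The corresponding function $K_P$ is given by

$$1-K_P(g,\tau)=\frac{e^{-g-g\tau}}g\sum_{l\ge2}l\,\tau^{-l/2}I_l(2g\sqrt\tau). \tag{3.14}$$

Setting $g=t\tau$, as (3.6) prescribes, recovers Eq. (4.1) of [1], with $t=(2\pi\Lambda)^2$ and $u=2\pi\tau$.

Section 2 also applies with $n$ fixed, a purely Gaussian diagonal seed, and $N_0\to\infty$. The seed then becomes Poisson, so each $\mathcal R^nK_P$ comes from a limit process. The two rules preserve the atom $e^{-g}$ and the bound $K\le1$. Hence these iterates are admissible. They are also continuous, by (3.11).

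By loss of memory, the iterates converge locally uniformly on $g\ge0$, $\tau>0$. Their limit $K$ is a fixed point by dominated convergence. It is admissible because of the uniform second moment bound, and loss of memory shows that it is the only admissible fixed point. We extend it to $g>-t\tau$ by (3.11).

Comparing the orbit $K_0^{(k)}$ with the constant orbit gives $K_0^{(k)}=K$ almost everywhere, whatever the subsequence. Hence $K_\theta^{(0)}(g,\tau)=K(g+\theta t\tau,\tau)$. For $\theta>-1$, (3.8) identifies the form factor as $K(\theta t|\tau|,|\tau|)\,d\tau$.

Finally, by (2.8) the time delay of a direct sum is the average of two independent time delays. So (3.4) and convexity give

$$0\le1-K(g,\tau)\le\mathbb E(T_{g'}-\tau)_+. \tag{3.15}$$

By (3.2), this decays faster than any power of $\tau$, uniformly in $g\ge\theta t\tau$. We have proved the following result.

**Theorem 1.** *For every $t>0$, the iterates $\mathcal R^kK_P$ converge locally uniformly on $g\ge0$, $\tau>0$ to a continuous function $K$. Up to null sets, it is the only admissible solution of $K=\mathcal RK$.*

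*Consider $H_n(\theta)$ with $\alpha=1$, $\theta>-1$ and a seed as in Section 1. Let $\rho(E)>0$, let $t$ be given by (1.2), and put $r_j=N\rho(E)(E_j-E)$. For every $\psi\in C_c(\mathbb R^2)$,*

$$\lim_{n\to\infty}\mathbb E\sum_{j\ne k}\psi(r_j,r_k)=\iint\psi(r,r')\,[1-Y(r-r')]\,dr\,dr',$$

$$Y(r)=2\int_0^\infty[1-K(\theta t\tau,\tau)]\cos(2\pi r\tau)\,d\tau. \tag{3.16}$$

## 4. REPULSION AND NUMBER VARIANCE. WEAK AND STRONG COUPLING

From now on $K$ is the fixed point, $S=1-K$ and $\kappa=t/3$.

The function $Y$ is smooth by (3.15). Setting $s=g$ in (3.5) gives

$$\int_0^\infty e^{-g\tau}S(g+\theta t\tau,\tau)\,d\tau=\frac{g-1+e^{-g}}{g^2}.$$

Letting $g\to0$ yields $Y(0)=1$. Since $S\ge0$, we also have $Y''(0)<0$. **The levels repel quadratically.**

For long distances we need the behaviour at small $\tau$. Put $q_1=1-e^{-g}-q$. Then (3.10) gives

$$2q_1=\mathbb P(T_g>\tau)+\mathbb E\big[S(g,\tau-T_g);\,0<T_g<\tau\big]+(1-e^{-g})\,\mathbb E(T_g-\tau)_+. \tag{4.1}$$

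Hence $0<q\le1-e^{-g}$, and $q_1>0$ for $\tau<1$.

The substitution in (3.11) preserves the line $g=\kappa\tau$. Iterating along this line, with $\tau_j=2^j\tau$, we obtain

$$e^{-2\kappa\tau}K(\kappa\tau,\tau)=\sum_{j\ge1}e^{-\kappa\tau_j}q(\kappa\tau_j,\tau_j).$$

Thus $K(\kappa\tau,\tau)=\chi(\tau)+O(\tau)$, where

$$\chi(\tau)=\sum_{j\in\mathbb Z}e^{-\kappa\tau_j}q(\kappa\tau_j,\tau_j)=1-\sum_{j\in\mathbb Z}e^{-\kappa\tau_j}q_1(\kappa\tau_j,\tau_j). \tag{4.2}$$

The two expressions agree because $\sum_j(e^{-\kappa\tau_j}-e^{-2\kappa\tau_j})=1$. The function $\chi$ is continuous, satisfies $\chi(2\tau)=\chi(\tau)$, and takes values in $(0,1)$.

From a general point $(g,\tau)$, the iteration visits the points $(g_j,\tau_j)$ with

$$g_j=\kappa\tau_j+2^{-j}(g-\kappa\tau), \tag{4.3}$$

and $|K(g,\tau)-K(g_j,\tau_j)|\le g_1+\dots+g_j$. Take $g=\theta t\tau$, and stop when $\tau_j\in[\epsilon,2\epsilon)$. Let $\tau\to0$, using the continuity of $K$, and then let $\epsilon\to0$. This gives

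$$K(\theta t\tau,\tau)-\chi(\tau)\to0\qquad(\tau\to0). \tag{4.4}$$

Let $\Sigma^2(L)$ be the limit, as $n\to\infty$, of the variance of the number of $r_j$ in $[0,L]$. It equals $\int(\sin\pi L\tau/\pi\tau)^2\,\mathcal K(d\tau)$. By (4.4) and dominated convergence,

$$\frac{\Sigma^2(L)}L=\Phi(L)+o(1),\qquad\Phi(L)=\int_{\mathbb R}\chi\Big(\frac{|v|}L\Big)\Big(\frac{\sin\pi v}{\pi v}\Big)^2dv. \tag{4.5}$$

The functions $\chi$ and $\Phi$ have the same logarithmic mean,

$$\bar\chi(t)=\frac1{\log2}\int_0^\infty e^{-\kappa\tau}q(\kappa\tau,\tau)\,\frac{d\tau}\tau. \tag{4.6}$$

For real $\omega\ne0$, the integral $\int_0^\infty v^{i\omega-2}\sin^2\pi v\,dv$ is a nonzero multiple of $\Gamma(i\omega-1)\sinh(\pi\omega/2)$, and so does not vanish. Hence $\Phi$ is constant only if $\chi$ is. We now compute the Fourier coefficients of $\chi$, at the frequencies $\omega\in(2\pi/\log2)\mathbb Z$, in the two limits.

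**Weak coupling.** Let $s_*=\sup_Q\tau S$, which is finite by (3.15) and (3.13). The fixed point equation reads $S(g,\tau)=e^{-g'}S(g',2\tau)+q_1(g',2\tau)$. In the middle term of $q_1(g',2\tau)$, separate $T_{g'}\le\tau$ from $T_{g'}>\tau$. We have $\mathbb P(T_{g'}>\tau)\le1/\tau$ and $(1-e^{-g'})(1+2/g')\le3$, so

$$s_*\le\frac{s_*}2+\frac12+\frac3{16}.$$

Therefore $S\le2/\tau$ for every $t$. By (4.1), $q_1\le\min(g,C/\tau)$ with an absolute constant.

Insert $s=gy$ in (3.5). The bound on $S$ gives $g\hat K(g,gy)\to1/y$ as $g\to0$, uniformly in $t$. Solving for $Z$, we find for $y\ne1$

$$g^{-1}\big(Z(g,gy)-e^{-g}\big)\to\frac1{1+y}.$$

Conditioned on being positive, $gT_g$ thus converges to a standard exponential variable.

Take $\tau=x/\sqrt\kappa$ and $g=\kappa\tau$, with $x$ fixed and $\kappa\to0$. Then

$$g^{-1}\mathbb P(T_g>\tau)\to e^{-x^2},\qquad\mathbb E(T_g-\tau)_+=1-f\to e^{-x^2}.$$

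The middle term of (4.1) is at most $g^2\int_0^\tau S=o(g)$. Hence $q_1/\sqrt\kappa\to xe^{-x^2}$, under the majorant $C\min(x,1/x)$. By (4.2),

$$\int_1^2(1-\chi(\tau))\,\tau^{-i\omega}\frac{d\tau}\tau\sim\frac12\,\Gamma\Big(\frac{1-i\omega}2\Big)\kappa^{(1+i\omega)/2}\qquad(t\to0). \tag{4.7}$$

**Strong coupling.** Now take $g=x$ and $\tau=x/\kappa$, with $\kappa\to\infty$. We always have $q(g,v)\le\frac12(1+g^2)v$. For $v\le\tau$, iteration of (3.11) gives

$$K(x,v)=\sum_{j\ge1}e^{-(g_1+\dots+g_{j-1})}q(g_j,2^jv)\le\frac{C(x)}\kappa,$$

because $|g_j-2^j\kappa v|\le x$ by (4.3). The convolution in (3.10) is therefore $o(1/\kappa)$. Since the density of $T_g$ is at most $g^2$, we also have $f=(1-e^{-g})\tau+O(g^2\tau^2)$.

Hence $\kappa q\to\frac12x(1-e^{-x})^2$, under the majorant $\frac12(x+x^3)$. Using $2^{i\omega}=1$, we obtain

$$\int_1^2\chi(\tau)\,\tau^{-i\omega}\frac{d\tau}\tau\sim\frac12\,\Gamma(1-i\omega)\,t^{-1+i\omega}\qquad(t\to\infty). \tag{4.8}$$

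The Gamma function has no zeros, so $\chi$ is not constant in either limit. We collect these facts.

**Theorem 2.** *Under the hypotheses of Theorem 1, $1-Y(r)\sim cr^2$ as $r\to0$, with $c>0$. As $L\to\infty$ the number variance obeys (4.5), where $\Phi$ is continuous, depends only on $t$, and satisfies $\Phi(2L)=\Phi(L)$ and $0<\Phi<1$. Its logarithmic mean (4.6) satisfies*

$$1-\bar\chi\sim\frac{\sqrt{\pi t/3}}{2\log2}\quad(t\to0),\qquad\bar\chi\sim\frac1{2t\log2}\quad(t\to\infty).$$

*For all sufficiently small and all sufficiently large $t$, the ratio $\Sigma^2(L)/L$ has no limit.*

In the ensemble of [5] we have $\rho\le(2\pi W^2)^{-1/2}$, hence $t\le6\pi J^2/W^2$. **For small $J/W$ its compressibility therefore exists at no energy of positive density.** The oscillation is small: by (4.7), its amplitude in $\chi$ is about $2\times10^{-3}(1-\bar\chi)$.

With the unperturbed density at $E=0$, the weak coupling formula becomes $1-\bar\chi\sim\pi J/(\sqrt2\,W\log2)$. This is the perturbative value in Eq. (25) of [11]. Large values of $t$ are reached with large $\lambda$ and a large diagonal seed.

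## 5. ENTROPY OF THE EIGENVECTORS

Let $\psi_j$ be the normalised eigenvectors, and let $\varphi\in C_c^\infty(\mathbb R)$ be real. We study

$$\mathcal S_n=-\frac1N\,\mathbb E\sum_j\varphi(E_j)\sum_x|\psi_j(x)|^2\log|\psi_j(x)|^2.$$

Choose a site $x$ uniformly in the first seed block, and include this choice in $\mathbb E$. All seed blocks are equivalent, so this amounts to averaging over all sites. Put $\nu_j=|\psi_j(x)|^2$ and $\nu=\sum_j\nu_j\delta_{E_j}$. Let $E'_k$ be the eigenvalues of $H$ with row and column $x$ removed. They interlace with the $E_k$, and

$$G(z)=\int\frac{\nu(dE)}{E-z}=\frac{\prod_k(E'_k-z)}{\prod_k(E_k-z)}. \tag{5.1}$$

A tilde will denote the average over $a_x$ alone. Schur's formula gives $G=(a_x-\zeta)^{-1}$, where $\operatorname{Im}\zeta>0$ and $\zeta$ does not depend on $a_x$. Hence $|\tilde G|\le C$, and $\tilde\nu$ has a density $w\le c_\sigma$, with $\mathbb Ew=\rho_{n,\theta}$. This is the usual spectral averaging (see [13]). For $\eta=\operatorname{Im}z$,

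$$|G'|\le\frac{\operatorname{Im}G}\eta,\qquad|G''|\le\frac{2\operatorname{Im}G}{\eta^2},\qquad|m-\tilde m|\le\frac2{N\eta}. \tag{5.2}$$

The last bound holds because $Nm-G'/G$ does not depend on $a_x$.

Below, norms and scalar products of functions are those of $L^2(dE)$. For $N\eta\ge1$ we have

$$\mathbb E\int\sum_k\Big(1+\frac{|E-E_k|}\eta\Big)^{-3/2}d\nu\le CN\eta,\quad\mathbb E\|m(\cdot+i\eta)\|^2\le C,\quad\mathbb E\int|m(E+i\eta)|\,d\nu\le C. \tag{5.3}$$

For the first bound, replace $E_k$ by $E_k'$, at a cost of at most 1, and average over $a_x$. The second follows from the first, since $\|m\|^2=N^{-2}\sum_{j,k}4\pi\eta/((E_j-E_k)^2+4\eta^2)$. For the third, replace $m$ by $\tilde m$, average over $a_x$, and use $\|w\|\le C$.

We shall follow the quantity

$$A=\mathbb E\int\varphi(E)\log|G(E+i\eta)|\,\nu(dE),\qquad\eta=\frac{2^{-\theta}R}N,\quad-1\le\theta\le0,$$

through successive values of $n$. Both $G$ and $\eta$ agree at $(n,-1)$ and $(n-1,0)$. The parameter $R\ge1$ is fixed until the end, and the constants $C$ do not depend on it.

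**Relation to the entropy.** Let $\ell(d)=\frac12\log(1+\eta^2/d^2)$. Taking the residue at $E_j$ in (5.1) gives

$$\log\frac{\eta|G(E_j+i\eta)|}{\nu_j}=\sum_k\ell(E_j-E'_k)-\sum_{k\ne j}\ell(E_j-E_k).$$

Multiply by $\nu_j\varphi(E_j)$, sum over $j$ and average. The first sum contributes $O(N\eta)$, since $w$ is bounded. So does the second, since by (2.2) the mean number of pairs within distance $d$, with $E_j\in\operatorname{supp}\varphi$, is at most $CN^2d$. Therefore

$$\mathcal S_n+A=\log N\int\varphi\rho_{n,\theta}+O_R(1). \tag{5.4}$$

**The flow at fixed $\eta$.** We claim that for large $N$

$$|\partial_\theta A|\le C/R. \tag{5.5}$$

Let $h(E)=\varphi(E)\log|G(E+i\eta)|$. With square brackets denoting divided differences, and $z=E+i\eta$, the product rule gives

$$\mathcal L\!\int h\,d\nu=\sum_{j,k}\nu_j\,h[E_j,E_j,E_k]+\int\varphi\operatorname{Re}\Big(Nm\frac{G'}G-\frac{G'^2}{2G^2}\Big)d\nu-\operatorname{Re}\sum_{j,k}\nu_j\nu_kF_{jk}[E_j,E_k],$$

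where $F_{jk}(E)=\varphi(E)/\big(G(z)(E_j-z)(E_k-z)\big)$.

We may assume that the operator norm of $H$ is at most $N$. Indeed, $N^{-1}\operatorname{tr}H^2$ has bounded moments, so the complement has probability smaller than any power of $1/N$. On it, all terms are polynomially bounded in $N$ and this norm.

Then $|\log|G||\le C\log N$ on $\operatorname{supp}\varphi$. For $N\ge R^2$, (5.2) gives

$$|h'|\le C/\eta,\qquad|h''|\le C/\eta^2,\qquad|h(E+d)-h(E)|\le C\log(1+|d|/\eta).$$

For the last bound, integrate $|G'/G|\le1/\operatorname{Im}z$ along a path rising to height $\eta+|d|$, and use $\min(1,|d|)\log N\le C\log(1+|d|/\eta)$. It follows that

$$\Big|h[E,E,E+d]+\frac{h'(E)\,d}{d^2+\eta^2}\Big|\le\frac C{\eta^2}\Big(1+\frac{|d|}\eta\Big)^{-3/2}.$$

The sum of $d/(d^2+\eta^2)$ over $d=E_k-E$ is $N\operatorname{Re}m(z)$. By (5.3), the first term of the product rule therefore has expectation $O(N/\eta)$. The same holds for the second term, by (5.2) and (5.3).

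For the third term, put $z_j=E_j+i\eta$. We bound $F'_{jk}$ when $|E_j-E_k|\le\eta$, and the two values of $F_{jk}$ otherwise. In both cases

$$|F_{jk}[E_j,E_k]|\le C\,\frac{|G(z_j)|^{-1}+|G(z_k)|^{-1}}{\eta\,((E_j-E_k)^2+\eta^2)}.$$

Since $\sum_k\nu_k/((E_j-E_k)^2+\eta^2)\le|G(z_j)|/\eta$, this term is $O(\eta^{-2})$. Multiplying by $\lambda^2/N^2$ proves (5.5).

**The derivative in $\eta$.** By (5.1),

$$-\eta\,\partial_\eta A=\frac1N\mathbb E\sum_{j,k}\frac{\varphi(E_j)\,\eta^2}{(E_j-E_k)^2+\eta^2}-\mathbb E\int\varphi w\sum_k\frac{\eta^2}{(E-E'_k)^2+\eta^2}\,dE. \tag{5.6}$$

Write $R_\theta=N\eta$. For $\theta>-1$, Theorem 1 shows that the first term converges to

$$\int\varphi\rho\,\Big[\pi\rho R_\theta+\int_0^\infty e^{-v}K(\theta t\tau_v,\tau_v)\,dv\Big]dE,\qquad\tau_v=\frac v{2\pi\rho R_\theta}, \tag{5.7}$$

where $t$ and $K$ depend on $E$. To see this, convolve $\varphi$ with a compactly supported approximate identity of width $1/N$, and use dominated convergence in $E$. The bounds (2.2) control the tails. With Hölder's inequality, they also show that energies where $\rho=0$ contribute nothing.

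Let $\xi=\varphi\cdot\big(N^{-1}\sum_k\delta_{E_k'}-\rho\,dE\big)$, and let $\xi_y$ be its convolution with the Poisson kernel of width $y$. Moving $\varphi$ through this kernel costs $o(1)$ in $L^1$. Since $w$ is bounded and $\mathbb Ew\to\rho$, the term subtracted in (5.6) equals

$$\pi R_\theta\Big[\int\varphi\rho^2+\mathbb E\langle w,\xi_\eta\rangle\Big]+o(1). \tag{5.8}$$

The large terms $\pi R_\theta\int\varphi\rho^2$ in (5.7) and (5.8) cancel. It remains to bound the correlation of $w$ with $\xi$. We first record that

$$\limsup_n\mathbb E\|\xi_\eta\|^2\le C/R. \tag{5.9}$$

With $E_k$ in place of $E'_k$, this follows by expanding the square and using (5.7), with $\varphi^2$ and $2\eta$, together with $K\le1$. By interlacing and an integration by parts, the replacement changes the norm by $O(1/R)$. The expectations in (5.9) are also uniformly bounded, by (5.3).

**The density $w$ varies little on most scales.** With $\hat w$ the Fourier transform of $w$, put

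$$I=\mathbb E\|\tilde G(\cdot+i\eta)\|^2=2\pi\int_0^\infty e^{-2\eta u}\,\mathbb E|\hat w(u)|^2du,$$

$$\mathcal E=-\eta\,\partial_\eta I,\qquad D(\eta)^2=\eta^2\,\mathbb E\|\tilde G'(\cdot+i\eta)\|^2.$$

These quantities are nonnegative and bounded, because $\|w\|\le C$. Hölder's inequality, with $(\eta u)^2=(\eta u)^{3/4}(\eta u)^{5/4}$, gives $D\le C\mathcal E^{3/8}$.

By (2.1) and (5.2),

$$\mathcal L\tilde G=N\tilde m\,\tilde G'+O(\eta^{-2}\operatorname{Im}\tilde G).$$

We also have $\mathcal L|\tilde G|^2\ge-2|\tilde G||\mathcal L\tilde G|$, $|\tilde G|\le C$ and $\int\operatorname{Im}\tilde G\,dE=\pi$. By (5.3) and Young's inequality, the total derivative of $I$ satisfies

$$\frac{dI}{d\theta}\ge(\log2)\,\mathcal E-\frac{CD}R-\frac C{R^2}\ge\frac12\mathcal E-CR^{-8/5}.$$

Let $\operatorname{Av}$ denote the upper limit, as $n\to\infty$, of the average over the steps $1,\dots,n$ and over $\theta\in[-1,0]$. Since $I$ is bounded and continuous from one step to the next, $\operatorname{Av}\mathcal E\le CR^{-8/5}$. Jensen's inequality then gives, for every $R\ge1$,

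$$\operatorname{Av}D(\eta)\le CR^{-3/5}. \tag{5.10}$$

Let $w_y=\pi^{-1}\operatorname{Im}\tilde G(\cdot+iy)$. The semigroup property of the Poisson kernel gives $\partial_y\langle w,\xi_{2y}\rangle=2\langle\partial_yw_y,\xi_y\rangle$. Hence, for $R\ge2$ and $M\ge1$,

$$|\mathbb E\langle w,\xi_\eta\rangle|\le C\big(\mathbb E\|\xi_{2M\eta}\|^2\big)^{1/2}+C\int_{1/2}^MD(y\eta)\,\big(\mathbb E\|\xi_{y\eta}\|^2\big)^{1/2}\,\frac{dy}y.$$

Apply (5.9) and (5.10) with $yR$ in place of $R$, and then let $M\to\infty$. We obtain

$$\operatorname{Av}\big(R\,|\mathbb E\langle w,\xi_\eta\rangle|\big)\le CR^{1-3/5-1/2}=CR^{-1/10}. \tag{5.11}$$

Now integrate $dA/d\theta=\partial_\theta A-(\log2)\,\eta\,\partial_\eta A$ over $n$ steps. By (5.5)–(5.8) and (5.11),

$$\limsup_n\Big|\frac A{\log N}-\int\varphi\rho\int_{-1}^0\!\int_0^\infty e^{-v}K(\theta t\tau_v,\tau_v)\,dv\,d\theta\,dE\Big|\le CR^{-1/10}.$$

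As $R\to\infty$, (4.4) lets us replace $K$ by $\chi(\tau_v)$. Since $\tau_v$ is proportional to $2^\theta$, the integral over $\theta$ covers exactly one period and gives $\bar\chi$.

Continuing the last step to a fixed $\theta>0$, with $\eta$ frozen, changes $A$ by $O(1)$, by the proof of (5.5). Equation (5.4) remains valid there. This proves our last result.

**Theorem 3.** *Consider $H_n(\theta)$ with $\alpha=1$, any $\lambda>0$ and $\theta\ge0$, and a seed as in Section 1. This includes the critical ensemble of [5] for all $J,W>0$. For every $\varphi\in C_c^\infty(\mathbb R)$,*

$$\lim_{n\to\infty}\frac{\mathcal S_n}{\log N}=\int_{\{\rho>0\}}\varphi(E)\,\rho(E)\,D_1(E)\,dE,\qquad D_1(E)=1-\bar\chi\big((2\pi\lambda\rho(E))^2\big),$$

*where $\bar\chi$ is given by (4.6). In particular $0<D_1(E)<1$ wherever $\rho(E)>0$.*

## Appendix

We prove (2.6). Treat $z_1=z$, $z_2=z^*$, $w_1=w$ and $w_2=w^*$ as independent variables, and put $(y_1,\dots,y_{N+2})=(x_1,\dots,x_N,z_1,z_2)$. Let $\mathcal D$ be the determinant whose $i$-th row is

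$$\Big(1,\ y_i,\ \dots,\ y_i^{N-1},\ \frac1{y_i-w_1},\ \frac1{y_i-w_2}\Big).$$

With $\Delta$ the Vandermonde determinant, the Cauchy–Vandermonde formula gives

$$\mathcal D=\pm\frac{\Delta(y)\,(w_1-w_2)}{\prod_{i,k}(y_i-w_k)}=\pm\,\Delta(x)\,P.$$

The operator $\sum_i\partial_{y_i}^2$ acts on $\mathcal D$ by differentiating one column at a time. A polynomial column becomes zero or a multiple of an earlier column, and contributes nothing. On the last two columns the operator acts as $\partial_{w_1}^2$ and $\partial_{w_2}^2$. Hence

$$\Big(\sum_j\partial_{x_j}^2+\partial_{z_1}^2+\partial_{z_2}^2-\partial_{w_1}^2-\partial_{w_2}^2\Big)\mathcal D=0.$$

On functions of the eigenvalues, $\mathcal L=\frac12\Delta(x)^{-1}\sum_j\partial_{x_j}^2\,\Delta(x)$. Dividing by $2\Delta(x)$ gives (2.6).
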